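# On the Number of Solutions That Survive Objective Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective reduction omits optimization criteria without changing the dominance relation. Often no criterion can be omitted in this strict sense, so we ask on how many solutions the relation can still be preserved. Consider $m$ solutions with distinct objective vectors and a fixed number $k$ of objectives, of which $t\ge2$ are retained and $d=k-t\ge1$ are omitted. If $t-1$ divides $k-1$, the worst-case answer is $\Theta(m^{(t-1)/(k-1)})$. This formula fails when few of many objectives are omitted. For arbitrary solution sets, omitting a single objective can leave only $O(m^{2/3})$ solutions. Our main result concerns mutually nondominated solutions: for sufficiently large $k$ and $d\le k/(\log k)^{10}$, the worst-case exponent of $m$ is $1-\Theta(1/\log(k/d))$. The upper bound is an explicit construction, and the lower bound is an entropy argument for a random walk along chains.

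## 1 Motivation

Search heuristics and decision makers both benefit from problems with few objectives. Brockhoff and Zitzler [2] formalized when objectives are dispensable: the remaining ones must induce the same weak Pareto dominance relation. They showed that finding a smallest such subset, the problem MOSS, is $\mathcal{NP}$-hard, and they gave a greedy and an exact algorithm. Under this definition, a single pair of solutions can make an objective indispensable. Their report therefore closes by asking for a variant in which the order is preserved only in part.

The same authors later allowed an additive error in the objective values [3], which depends on how the objectives are scaled. We study a relaxation that, like MOSS itself, depends only on the orders. Dominance must be preserved exactly, but only on a subset of the solutions. The question is how large a subset can be guaranteed.

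**Example 1** *Take the six vectors of three nonnegative integers with sum $2$. They are pairwise incomparable, and no objective can be omitted. On the three solutions with $f_3=0$, the objectives $f_1,f_2$ suffice. Among any four solutions, however, two agree in $f_1$ and become comparable when $f_3$ is omitted. By symmetry, at most three solutions survive any reduction.*

Related questions have been studied in Ramsey theory. Repeated use of the Erdős–Szekeres theorem [8] gives $m^{1/2^{k-1}}$ solutions on which two objectives suffice. Repeated use of Dilworth's theorem [6] is more efficient, cf. [7], and our Theorem 1(a) adapts that standard argument. It never gives an exponent above $1/2$. Szabó and Tardos [13] studied large subsets whose difference vectors avoid one sign pattern, and they constructed sets in three dimensions where all such subsets have size $O(m^{5/8})$. In the absence of ties, omitting one objective amounts to avoiding one of $k$ particular patterns. If arbitrary new objectives are allowed, one arrives at large subposets of small dimension [10]. Fox, Sudakov, and Wigderson [9] obtained exponents tending to $1$ for a different problem, color-avoiding paths in tournaments. We know of no earlier bound of that kind for objective reduction.

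For fixed $k$ and $m$ solutions with distinct objective vectors, we

- determine the worst case $\Theta(m^{(t-1)/(k-1)})$ for $t$ retained objectives whenever $t-1$ divides $k-1$ (Theorem 1),
- show that if solutions may dominate each other, no omission can be guaranteed to preserve more than $O(m^{2/3})$ of them (Theorem 2),
- construct nondominated sets on which omitting $d\le k/7$ objectives costs $\Omega(1/\log(k/d))$ in the exponent (Theorem 3), and
- prove that no nondominated set loses more than $O(1/\log(k/d))$, provided that $k$ is large and $d\le k/(\log k)^{10}$ (Theorem 4).

The first result suggests that each omitted objective costs $1/(k-1)$ in the exponent. The last two show that, on nondominated sets, the first omitted objective costs $\Theta(1/\log k)$ in the worst case, and that omitting $\sqrt k$ objectives costs only a constant factor more.

## 2 A Notion of Partial Preservation

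### 2.1 Preserved Sets and Chains

An *instance* is a set $X$ of $m$ solutions with objectives $f_1,\dots,f_k:X\to\mathbb R$ such that different solutions have different objective vectors. For $T\subseteq[k]=\{1,\dots,k\}$, we write $x\preceq_T y$ if $f_i(x)\le f_i(y)$ for all $i\in T$, and we abbreviate $\preceq_{[k]}$ by $\preceq$.

The instance is *nondominated* if $x\preceq y$ implies $x=y$, as in a Pareto front approximation. It is *tie-free* if every $f_i$ is injective. Logarithms are binary. The constants in $O_k$, $\Omega_k$, and $\Theta_k$ may depend on $k$.

**Definition 1** *A set $T\subseteq[k]$* preserves *$S\subseteq X$ if $\preceq_T$ and $\preceq$ agree on $S$. By $p_t(X)$ we denote the largest size of a set that is preserved by some $T$ with $|T|=t$.*

In the terminology of [2], $T$ is nonconflicting with the full objective set on $S$. In particular, $p_t(X)=m$ if and only if the optimum of MOSS is at most $t$. Deleting solutions cannot increase $p_t$.

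A *$T$-chain* is a set of solutions that are pairwise comparable under $\preceq_T$, and a *$T$-antichain* is a set of pairwise incomparable ones. Let $w_T(X)$ be the largest size of a $T$-antichain. By Dilworth's theorem [6], applied to the indifference classes of $\preceq_T$, this is also the least number of $T$-chains that partition $X$.

**Lemma 1.** *Every $T$-antichain is preserved by $T$. If $X$ is nondominated, then $p_t(X)=\max_{|T|=t}w_T(X)$.*

**Proof:** A pair that is incomparable under $\preceq_T$ is incomparable under $\preceq$. In a nondominated instance all pairs are incomparable under $\preceq$, so every set preserved by $T$ is a $T$-antichain. □

### 2.2 Products of Instances

For tie-free instances $X$ and $X'$ with $k$ objectives, the *lexicographic product* $X\otimes X'$ has the solution set $X\times X'$. Its $i$th objective ranks the pairs $(x,x')$ lexicographically by $(f_i(x),f'_i(x'))$.

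**Lemma 2.** *If $X$ and $X'$ are tie-free and nondominated, then so is $X\otimes X'$. Moreover, $w_T(X\otimes X')\le w_T(X)\,w_T(X')$.*

**Proof:** In every objective, $(x,x')$ and $(y,y')$ compare like $x$ and $y$ if $x\ne y$, and like $x'$ and $y'$ otherwise. This gives the first claim. It also shows that a product of two $T$-chains is a $T$-chain. □

## 3 Bounds for Arbitrary Solution Sets

### 3.1 Retaining Few Objectives

**Theorem 1.** *Let $2\le t<k$ and $q=\lceil (k-1)/(t-1)\rceil$.*

*(a) Every instance with $m$ solutions satisfies $p_t(X)\ge m^{1/q}/t$.*

*(b) For every $m$, there is a tie-free nondominated instance with $m$ solutions and $p_t(X)=O_k(m^{(t-1)/(k-1)})$.*

**Proof:** (a) We show by induction on $q$ that $m\le(tw)^q$ whenever no set of more than $w$ solutions is preserved by at most $t$ objectives. For $q=1$ we have $k\le t$, so $m\le w$.

For $q>1$, let $T=[t]$. By Lemma 1 and Dilworth's theorem, some $T$-chain has at least $m/w$ elements. List its indifference classes under $\preceq_T$ in increasing order as $E_1,E_2,\dots$. Label each $E_j$ with $j\ge2$ by an objective in $T$ that strictly increases from $E_{j-1}$ to $E_j$. Give $E_1$ any label in $T$.

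For some $i\in T$, the union $X'$ of the classes labeled $i$ has at least $m/(tw)$ elements. On $X'$ the relations $\preceq_{\{i\}}$ and $\preceq_T$ agree. Hence the $t-1$ objectives in $T\setminus\{i\}$ can be removed without changing $\preceq$ on $X'$. This lowers $q$ by one, and induction gives $|X'|\le(tw)^{q-1}$.

(b) Let $X$ consist of the vectors of $k$ nonnegative integers with sum $n$, so that $|X|=\Theta_k(n^{k-1})$. Choose an injective map $\eta:X\to[0,1)$ and put $f_i(x)=x_i+\eta(x)$. This instance is tie-free and nondominated.

Given $T$ with $|T|=t$, fix $j\in T$ and group the solutions by $(x_i-x_j)_{i\in T}$. For $x,y$ in the same group, $f_i(x)-f_i(y)$ is the same for all $i\in T$. Each group is therefore a $T$-chain, and $w_T(X)\le(2n+1)^{t-1}$. Take the least $n$ with $|X|\ge m$ and delete the surplus solutions. □

The bounds match when $t-1$ divides $k-1$. For example, two objectives preserve $\Theta_k(m^{1/(k-1)})$ solutions in the worst case. For odd $k$, retaining $(k+1)/2$ objectives preserves $\Theta_k(\sqrt m)$ solutions.

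### 3.2 A Barrier for Omitting One Objective

The next construction uses lattice directions in convex position, a device familiar from lower bounds for distance preservers [4].

**Theorem 2.** *For every $k\ge3$ and every $m$, there is a tie-free instance with $m$ solutions and $p_{k-1}(X)=O_k(m^{2/3})$.*

**Proof:** Let $n=\lceil m^{1/3}\rceil$ and $X=[n]^3$. Define
$$f_j(z)=\left(j^2-\tfrac12\right)z_1-2jz_2+z_3,\qquad v_i=(1,i,i^2).$$
Then $f_j(v_i)=(i-j)^2-\frac12$ is negative for $i=j$ and positive otherwise. Break ties arbitrarily, keeping all strict inequalities.

Two solutions on a line with direction $v_j$ are incomparable, but they become comparable when $f_j$ is omitted. A set preserved by $[k]\setminus\{j\}$ thus contains at most one point of each such line. Every such line that meets $X$ contains a point $z\in X$ with $z-v_j\notin X$, and there are at most $(1+j+j^2)n^2$ of these points. Finally, delete the surplus solutions. □

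## 4 Omitting Few Objectives from a Nondominated Set

### 4.1 A Construction

**Theorem 3.** *Let $1\le d\le k/7$. For every $m$, there is a tie-free nondominated instance with $m$ solutions and*
$$p_{k-d}(X)=O_k\big(m^{\,1-1/(240\log(k/d))}\big).$$

**Proof:** Put $r=\lfloor k/(7d)\rfloor$. We take two layers of the lattice from Theorem 2, make them nondominated by adding objectives, and then form products.

*The basic instance.* Let $A$ and $B$ be disjoint copies of $[2r]\times[2r^2]$. Call $(a,b)\in A\times B$ an *edge of color* $j\in[r]$ if $b-a=(j,j^2)$. The edges of one color form a matching of size at least $r^3$. We use three kinds of objectives.

1. For $j\in[r]$, the $j$th *main objective* has the value $a_2-2ja_1$ at $a\in A$ and the value $b_2-2jb_1+j^2-\frac12$ at $b\in B$. Along an edge of color $i$ it changes by $(i-j)^2-\frac12$. So it decreases along the edges of color $j$ and increases along all others.

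2. For $u\in[2r]$ and $\varepsilon\in\{-1,1\}$, we use the objective
$$g(a)=\begin{cases}\varepsilon a_2&\text{if }a_1=u,\\-3r^2-1&\text{otherwise,}\end{cases}\qquad g(b)=\begin{cases}\varepsilon\big(b_2-(b_1-u)^2\big)+\frac12&\text{if }b_1-u\in[r],\\-3r^2&\text{otherwise.}\end{cases}$$
It increases along every edge. If $(a,b)$ is not an edge, take $u=a_1$. Then either $b_1-u\notin[r]$, or $b_2-(b_1-u)^2-a_2$ is a nonzero integer. In both cases $g(b)<g(a)$ for a suitable $\varepsilon$.

3. Two further objectives place all of $A$ before all of $B$. They order $A$ in opposite ways, and likewise $B$.

Break the remaining ties arbitrarily. Pairs within $A$ or within $B$ are incomparable by item 3. For $(a,b)\in A\times B$, item 3 prefers $a$, while an objective from item 1 or 2 prefers $b$. So the instance is nondominated. It has $8r^3$ solutions and $5r+2\le k$ objectives. If the $j$th main objective is omitted, every edge of color $j$ becomes a chain, and $7r^3$ chains cover the instance.

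*The product.* For each $r$-subset $R\subseteq[k]$, let $X_R$ be the basic instance with its main objectives in the positions $R$. The other $4r+2$ objectives fill the remaining positions, with repetitions if necessary. Let $X^*$ be the lexicographic product of all $n=\binom kr$ instances $X_R$.

Fix $T$ with $|T|=k-d$. The fraction of the sets $R$ that are contained in $T$ is at most $(1-d/k)^r\le e^{-1/14}\le14/15$. By Lemma 2,
$$w_T(X^*)\le(8r^3)^n\,(7/8)^{n/15}=|X^*|^{1-\delta},\qquad \delta=\frac{\log(8/7)}{45\log(2r)}\ge\frac1{240\log(k/d)}.$$
The same inequality holds for every lexicographic power of $X^*$. Take the first power with at least $m$ solutions, delete the surplus, and apply Lemma 1. □

### 4.2 A Matching Guarantee

The loss in Theorem 3 has the right order of magnitude, even if ties are allowed.

**Theorem 4.** *There is an absolute constant $k_0$ with the following property. If $k\ge k_0$ and $1\le d\le k/(\log k)^{10}$, then every nondominated instance with $m$ solutions satisfies*
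$$p_{k-d}(X)=\Omega_k\big(m^{\,1-101/\log(k/d)}\big).$$
*For tie-free instances, the implied constant can be taken to be $1$.*

For the rest of Sec. 4, we put
$$r=\lfloor k/d\rfloor,\qquad \lambda=\log r,\qquad \rho=100/\lambda,\qquad h=\lceil r^{1/3}\rceil,$$
$$K=k\lceil2^{\lambda^2}\rceil,\qquad \beta=\lambda\log(2kK),\qquad m_0=20K^k.$$
The hypothesis gives $\log k\le(r+1)^{1/10}$. Hence $\beta=O(\lambda r^{1/10})$ with an absolute constant. By the choice of $k_0$, we may also assume that $r$ is large.

Fix disjoint *blocks* $J_1,\dots,J_r\subseteq[k]$ of size $d$, and let $T_a=[k]\setminus J_a$. A *chain system* consists of one partition of $X$ into $T_a$-chains for each $a\in[r]$. By $C_a(x)$ we denote the chain of the $a$th partition that contains $x$.

We write $H$ for entropy and $I$ for mutual information, and we use their standard properties [5]. A map on $X$ is regarded as a random variable by evaluating it at a uniformly random solution $x$.

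**Definition 2** *The* cost *of a map $Z$ on $X$ is $\operatorname{cost}(Z)=\frac1r\sum_{a=1}^rH(Z\mid C_a)$.*

The cost measures how much the cells of $Z$ fragment the chains. The central step is that a large nondominated instance can always be split cheaply.

**Lemma 3.** *For every nondominated instance with at least $m_0$ solutions and every chain system, there is a map $Z$ with $\operatorname{cost}(Z)<\rho H(Z)$.*

**Proof of Theorem 4:** We claim that every chain system on a nondominated instance satisfies
$$\frac1r\sum_{a=1}^rH(x\mid C_a)\le\rho\log|X|+\log m_0.\tag{1}$$
This is clear if $|X|<m_0$. Otherwise, take $Z$ from Lemma 3. Since $H(Z)>0$, its cells are proper subsets of $X$. They are nondominated and inherit chain systems. We have $H(x\mid C_a)=H(Z\mid C_a)+H(x\mid C_a,Z)$. By induction on $|X|$, the left side of (1) is therefore at most
$$\rho H(Z)+\rho H(x\mid Z)+\log m_0=\rho\log|X|+\log m_0.$$

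Now let the $a$th partition consist of $w_{T_a}(X)$ chains. By (1), some $a$ satisfies
$$\log w_{T_a}(X)\ge H(C_a)=\log m-H(x\mid C_a)\ge(1-\rho)\log m-\log m_0.$$
Thus $p_{k-d}(X)\ge m^{1-\rho}/m_0$, and $\rho\le101/\log(k/d)$ for large $r$.

If $X$ is tie-free, apply this bound to its $n$th lexicographic power. Lemmas 1 and 2 give $p_{k-d}(X)^n\ge m^{n(1-\rho)}/m_0$. Take $n$th roots and let $n\to\infty$. □

### 4.3 Splitting a Nondominated Set

To prove Lemma 3, we first try a fine grid in the objective space. If the grid has large entropy, it is a cheap split. If not, we show that a random walk along the chains retains information about its initial grid cell for a long time, and we turn this information into a split.

**The grid.** For each objective, sort the $m\ge m_0$ solutions and *mark* the values at the ranks $\lceil jm/K\rceil$, $j\in[K]$. Each marked value forms a *slab* by itself. The open intervals between and below the marked values form *light slabs*, each of which contains fewer than $m/K$ solutions. There are at most $2K$ slabs per objective. Number them in increasing order, let $Q_i(x)$ be the slab of $f_i(x)$, and put $Q=(Q_1,\dots,Q_k)$.

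Along a $T_a$-chain, every $Q_i$ with $i\in T_a$ is monotone. The subvector $Q_{T_a}$ therefore takes at most $2kK$ values on the chain, and
$$H(Q\mid C_a)\le\log(2kK)+H(Q_{J_a}\mid Q_{T_a}).$$
The last term is at most $H(Q_{J_a}\mid Q_{J_1},\dots,Q_{J_{a-1}})$. Averaging over $a$ and using the chain rule, we obtain
$$\operatorname{cost}(Q)\le\log(2kK)+H(Q)/r.$$
If $H(Q)\ge\beta$, this is at most $(1/\lambda+1/r)H(Q)$, and $Z=Q$ proves Lemma 3. From now on we assume $H(Q)<\beta$.

Let $Y(x)=Q(x)$ if the grid cell of $x$ has probability at least $2^{-20\beta}$, and let $Y(x)=*$ otherwise. Then $H(Y)<\beta$, and $Y$ takes at most $2^{20\beta}+1$ values. Markov's inequality gives $\Pr(Y=*)\le1/20$.

**The walk.** List every chain of the $a$th partition in nondecreasing order under $\preceq_{T_a}$. A random *move* $(a,\sigma)$ is generated as follows. Its *type* $a$ is uniform in $[r]$. The permutation $\sigma$ of $X$ rotates each chain of the $a$th partition cyclically forward. For a chain of size $n$, the amount of rotation is chosen independently and uniformly from $\{0,\dots,\lceil n/r\rceil-1\}$.

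Let $x_0$ be uniform in $X$, and let $x_s=\sigma_s(x_{s-1})$ for independent moves $(a_s,\sigma_s)$. This is a stationary Markov chain with two useful properties.

- Moves are permutations. Hence each single $x_s$ is uniform and independent of the entire sequence of moves.
- Step $s$ wraps around the end of a chain with probability less than $1/r$. If it does not wrap, only objectives in $J_{a_s}$ can decrease in this step.

Put $I_s=I(Y(x_0);x_s)$ and $I'_s=I(Y(x_s);x_0)$. By the data processing inequality, $I_s$ is nonincreasing in $s$.

**Lemma 4.** *We have $\max(I_h,I'_h)\ge\lambda^2/60$.*

**Proof:** We use the following consequence of data processing. Suppose that an event determined by $(V,W)$ has probability $p$, and that it has probability at most $q\le1$ under the product of the marginal distributions. Then
$$I(V;W)\ge p\log(1/q)-1.\tag{2}$$

Consider the values $s=h,2h,4h,\dots$ with $s\le r^{2/3}$. There are at least $\lambda/3-1$ of them. For such an $s$, call the walk $x_0,\dots,x_{2s}$ *regular* if no step wraps, neither endpoint has $Y=*$, and $x_0$ lies in at least one light slab. Since objective vectors are distinct, at most $K^k\le m/20$ solutions lie in no light slab. The walk is thus regular with probability at least $1-2r^{-1/3}-3/20\ge2/3$.

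Let $E_s$ be the event that $Y(x_0)\ne*$ and that $x_0$ and $x_{2s}$ share a light slab. Let $c$ be the index of the block containing the first $i$ with $Q_i(x_0)>Q_i(x_{2s})$. We set $c=0$ if there is no such $i$, if it lies in no block, or if an endpoint has $Y=*$. Then $c$ is a function of $Y(x_0)$ and $Y(x_{2s})$.

We claim that every regular walk satisfies
$$E_s\quad\text{or}\quad c\in\{a_1,\dots,a_{2s}\}.\tag{3}$$
If $x_0=x_{2s}$, then $E_s$ holds. Otherwise, *because $X$ is nondominated*, some objective is strictly smaller at $x_{2s}$ than at $x_0$. If its two values lie in the same slab, then that slab is light and $E_s$ holds. If they do not, then some $Q_i$ has decreased. Every such $i$ lies in $J_{a_1}\cup\dots\cup J_{a_{2s}}$, as no step wraps. This proves (3).

Suppose first that $\Pr(E_s)\ge1/3$ for one of the values $s$. The event $E_s$ is determined by $(Y(x_0),x_{2s})$. Under independence, its probability is at most $k/K\le2^{-\lambda^2}$. By (2), $I_h\ge I_{2s}\ge\lambda^2/3-1$, and we are done.

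Otherwise, (3) shows for each $s$ that
$$p=\Pr(c\in\{a_{s+1},\dots,a_{2s}\})\quad\text{and}\quad p'=\Pr(c\in\{a_1,\dots,a_s\})$$
satisfy $p+p'\ge1/3$. Let $G$ be the sequence of the moves $s+1,\dots,2s$. It is independent of $(x_0,x_s)$, and given $G$, the solutions $x_s$ and $x_{2s}$ determine each other. Hence
$$I_s=I\big(Y(x_0);x_{2s},G\big)=I_{2s}+I\big(Y(x_0);G\mid x_{2s}\big).$$
Since $G$ is also independent of $x_{2s}$, the last term equals $I(Y(x_0),x_{2s};G)$, which is at least $I(c;G)$. If $c$ and $G$ were independent, $c$ would be one of the types in $G$ with probability at most $s/r\le r^{-1/3}$. So (2) gives
$$I_s-I_{2s}\ge p\lambda/3-1.$$

The same argument applies backwards. By stationarity, $I'_s=I(Y(x_{2s});x_s)$. The sequence $G'$ of the first $s$ moves is independent of $(x_s,x_{2s})$, and it is also independent of $x_0$. Therefore
$$I'_s-I'_{2s}=I\big(Y(x_{2s}),x_0;G'\big)\ge I(c;G')\ge p'\lambda/3-1.$$
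Adding the two inequalities and summing over $s$, we obtain $I_h+I'_h\ge(\lambda/3-1)(\lambda/9-2)$. This is at least $\lambda^2/30$ for large $r$. □

The relation between the information that a walk loses and the information that its endpoints reveal about its moves is familiar from random walks on groups [11]. We need two further lemmas, which are proved in the appendix. The first follows the known principle that a slowly mixing walk yields a partition cutting few steps, cf. [1]. It uses the correlated rounding of Kleinberg and Tardos [12].

**Lemma 5.** *Let $x_0,\dots,x_h$ be any stationary Markov chain on $X$ with uniform marginals, and let $Y$ be a map on $X$ with $H(Y)\le\beta$. There is a random map $Z$ from $X$ to the range of $Y$, independent of the chain, such that*
$$\mathbb E_Z H(Z)\ge I(Y(x_0);x_h)-\log h,\qquad \Pr\big(Z(x_0)\ne Z(x_1)\big)\le\frac2h+2\sqrt{\frac\beta h}.$$
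*Here $H(Z)$ is the entropy of $Z(x)$ for the fixed map $Z$.*

**Lemma 6.** *For the walk defined above, every map $Z$ with at most $N$ values satisfies*
$$\operatorname{cost}(Z)\le\lambda+1+4\Pr\big(Z(x_0)\ne Z(x_1)\big)\log N.$$

**Proof of Lemma 3:** Only the case $H(Q)<\beta$ remains. Apply Lemma 5 to the walk if $I_h\ge I'_h$, and to its time reversal otherwise. Reversal does not affect the probability that a step changes $Z$. By Lemma 6,
$$\mathbb E_Z\operatorname{cost}(Z)\le\lambda+1+8\Big(\frac1h+\sqrt{\frac\beta h}\Big)(20\beta+1)=\lambda+1+O(\lambda^{3/2}r^{-1/60}).$$
By Lemma 4,
$$\mathbb E_Z\,\rho H(Z)\ge\frac{100}{\lambda}\Big(\frac{\lambda^2}{60}-\log h\Big)\ge\frac53\lambda-100.$$
For large $r$, the second expectation exceeds the first. Hence some outcome $Z$ satisfies $\operatorname{cost}(Z)<\rho H(Z)$. □

## 5 Discussion

We have examined how far objective reduction can be taken when dominance has to be preserved only on a subset of the solutions. The constructions are unconditional and limit every method that selects among the given objectives.

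MOSS can be posed for a whole search space or for a Pareto set approximation [2]. For partial preservation, the two settings differ. When one objective is omitted, the worst-case exponent lies between $1/2$ and $2/3$ for arbitrary instances, whereas it is $1-\Theta(1/\log k)$ for nondominated ones.

Although MOSS is $\mathcal{NP}$-hard, the guarantee of Theorem 4 is attained in polynomial time. It suffices to fix any $\lfloor k/d\rfloor$ disjoint blocks and to compute a maximum $T_a$-antichain for each of them by bipartite matching. The threshold $k_0$ in our proof is very large, however. The theorem describes the growth of the exponent and gives no useful number for practical values of $k$.

We have not determined the exact exponent when $t-1$ does not divide $k-1$. We also do not know whether Theorem 4 extends to the omission of a small constant fraction of the objectives. Our proof needs the entropy bound $\beta$ for the grid to be much smaller than the length of the walk, and this is the source of the restriction on $d$.

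## A Proofs of the Auxiliary Lemmas

**Proof of Lemma 5:** Write $I_s=I(Y(x_0);x_s)$, and let $\kappa_s(x)$ be the distribution of $Y(x_0)$ given $x_s=x$. By the Markov property and stationarity,
$$I_s-I_{s+1}=I\big(Y(x_0);x_s\mid x_{s+1}\big)=\mathbb E\,D\big(\kappa_s(x_0)\,\|\,\kappa_{s+1}(x_1)\big),$$
where $D$ denotes relative entropy. The sum over $0\le s<h$ is at most $I_0\le\beta$. Let $\Delta$ denote total variation distance. Pinsker's inequality gives $\Delta\le\sqrt D$, so by concavity of the square root,
$$\frac1h\sum_{s=0}^{h-1}\mathbb E\,\Delta\big(\kappa_s(x_0),\kappa_{s+1}(x_1)\big)\le\sqrt{\beta/h}.$$
Put $\kappa(x)=\frac1h\sum_{s=0}^{h-1}\kappa_s(x)$. Shifting the summation index by one changes this distribution by at most $1/h$ in total variation. Thus
$$\mathbb E\,\Delta\big(\kappa(x_0),\kappa(x_1)\big)\le1/h+\sqrt{\beta/h}.$$

Draw independent pairs $(y_n,u_n)$, $n\ge1$, uniformly from the product of the range of $Y$ and $[0,1]$. Define $Z(x)=y_n$ for the first $n$ with $u_n<\kappa(x)(y_n)$. Then $Z(x)$ has distribution $\kappa(x)$. If $\kappa(x)$ and $\kappa(x')$ have distance $\Delta$, the first pair accepted by $x$ or $x'$ is accepted by both with probability $(1-\Delta)/(1+\Delta)$. Hence $\Pr(Z(x)\ne Z(x'))\le2\Delta$, which gives the second claim.

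For the first claim, let $U$ be uniform in $\{0,\dots,h-1\}$ and independent of the chain. The pairs $(x_0,Z(x_0))$ and $(x_U,Y(x_0))$ have the same distribution. Since the random map $Z$ is independent of $x_0$,
$$\mathbb E_ZH(Z)=I\big(x_0;Z(x_0)\mid Z\big)\ge I\big(x_0;Z(x_0)\big)=I\big(x_U;Y(x_0)\big).$$
The right side is at least
$$I\big(x_U,U;Y(x_0)\big)-\log h=\frac1h\sum_{s=0}^{h-1}I_s-\log h\ge I_h-\log h.\qquad\square$$

**Proof of Lemma 6:** Fix $a\in[r]$. For a chain of size $n$ in the $a$th partition, put $b=\lceil n/r\rceil$. Cut the chain into at most $r$ nonempty intervals of size $b$ or $b-1$. Each of them has size at least $b/2$. Let $V$ be the interval containing the uniform solution $x$, and let $x'$ be a second uniform element of $V$, independent of $x$ given $V$.

Suppose that $y$ precedes $y'$ in one interval. Then $\Pr(\{x,x'\}=\{y,y'\})\le4/(mb)$. Their distance in the chain is less than $b$, so $\Pr(x_0=y,\,x_1=y'\mid a_1=a)=1/(mb)$. Summing over the pairs separated by $Z$, we get
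$$\Pr\big(Z(x)\ne Z(x')\big)\le4\Pr\big(Z(x_0)\ne Z(x_1)\mid a_1=a\big).$$
By conditional independence and Fano's inequality,
$$H\big(Z(x)\mid V\big)=H\big(Z(x)\mid V,Z(x')\big)\le1+\Pr\big(Z(x)\ne Z(x')\big)\log N.$$
Finally, $H(Z\mid C_a)\le H(V\mid C_a)+H(Z\mid V)\le\lambda+H(Z\mid V)$. Averaging over $a$ completes the proof. □
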